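# LaB-trees: Purely Functional Set Union Without Copying a Block per Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Purely functional search trees offer snapshots and safe parallelism, but they spend several words per key on structure. The PaC-trees of Dhulipala, Blelloch, Gu and Sun store $n$ keys in $n+O(n/B+B)$ words by grouping them into blocks of size about $B$. In exchange, union, intersection and difference on sets of sizes $m\le n$ take $O(m\log\frac nm+\min(n,mB))$ work.

This paper introduces LaB-trees, a deterministic, purely functional representation of ordered sets with the same space bound and the same $O(\log n\log m)$ span. For $n\ge B$, union takes $O(m\log\frac nm+m\log^2B+B)$ work in the worst case. If $B$ is at most a constant times the word length and population count takes constant time, the work is $O(m\log\frac nm+B)$. Intersection meets these bounds without the last term, and difference keeps the PaC-tree bound. For such $B$ and $n\ge B^2$, all three work bounds are optimal among deterministic immutable structures that use this much space, report their size, and treat keys and pointers as opaque. We do not obtain the split, join, map or difference-encoding features of PaC-trees.

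## 1 Introduction

An update to a purely functional collection leaves the old version intact, so readers can use a snapshot while writers proceed in parallel. Balanced trees with path copying implement ordered sets in this style. They combine sets of sizes $m\le n$ in the optimal $O(m\log\frac nm)$ work [2, 3], but they need a node for every key.

Dhulipala, Blelloch, Gu and Sun [1] removed most of this space with PaC-trees, whose leaves are arrays of $B$ to $2B$ keys. With unencoded blocks, which is the setting of their cost theorems, a set takes $n+O(n/B+B)$ words. Their strongest bound for the three set operations is $O(m\log\frac nm+\min(n,mB))$ work and $O(\log n\log m)$ span. The second term arises because a block is rewritten even if it receives only one key.

We show that this term can be largely avoided for union and intersection, and that it is necessary for difference. Our structure is the **Layered-Bucket tree (LaB-tree)**. Table 1 summarizes the bounds.

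| | PaC-tree [1] | LaB-tree, any $B$ | LaB-tree, $B=O(w)$ | Lower bound |
|---|---|---|---|---|
| Union | $mr$ | $m\log r\,\log\min(r,\frac Bw)+B$ | $B$ | $B$ |
| Intersection | $mr$ | $m\log r\,\log\min(r,\frac Bw)$ | none | none |
| Difference | $mr$ | $mr$ | $mr$ | $mr$ |

**Table 1. Worst-case work in addition to $m\log\frac nm$, up to constant factors.** Here $r=\min(B,n/m)$, so $mr=\min(n,mB)$, and $w$ is the word length. The LaB-tree bounds assume $n\ge B$ and constant-time population count. The lower bounds assume $n\ge B^2$ and the model of Section 7. Both structures use $n+O(n/B+B)$ words and $O(\log n\log m)$ span.

For example, when $B=m=\sqrt n$, the bound for union falls from $O(n)$ to $O(\sqrt n\log^2 n)$. When $B=w=\Theta(\log n)$, union takes the optimal $O(m\log\frac nm)$ work for every $m$, with an overhead of only $O(1)$ bits per key.

It is natural to buffer new keys and merge them into large blocks gradually. This meets two difficulties.

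The first is that a functional program can reuse an old version and so repeat its most expensive step. Ordinary amortization therefore does not apply. We maintain only invariants on sizes, and use averaging to show that a cheap merge is available whenever one is needed.

The second is that union must look for duplicates in every buffer, and there is no room for the copied keys of fractional cascading. We instead record how the buffers interleave, in $O(1)$ bits per key, and run a single binary search across them.

Our contributions are the following.

- LaB-trees and their space bound (Theorem 4.3). For integer keys and $B=\Theta(w)$, a compressed variant is within $O(n+w^2)$ bits of the information-theoretic minimum, given constant-time selection within a word (Corollary 4.4).
- Deterministic parallel algorithms with the worst-case bounds of Table 1 (Theorem 6.2).
- The lower bounds of Table 1 (Theorem 7.1).

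The main gain is for union. For intersection alone, one could also avoid the block term on PaC-trees by searching unencoded blocks in place. We treat only sets and the three set operations, and we have not implemented the structure.

## 2 Related Work

The closest work is [1]. It also describes a variant with unsorted leaves and cheaper updates, but that variant is amortized and updates in place. The upper part of a LaB-tree is a join-based tree [2, 3]. Attaching groups of keys to *heads* in such a tree follows the C-trees of Aspen [6].

Blelloch, Fineman, Gu and Sun [4] obtain optimal work and $O(\log n)$ span for set operations, and De Man and Dhulipala [5] give randomized bounds of this kind for batch updates on treaps. These trees have a node per key, and we do not match their span. Recent parallel B-trees [7, 8] target I/O cost. For instance, the PaB-tree [8] has a work bound of $O(B\log_B n)$ per inserted key.

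Blandford and Blelloch [9] represent ordered sets within a constant factor of their compressed size. Later dictionaries have much smaller redundancy [10, 11, 12], but they modify memory in place.

Levels of geometrically decreasing size come from the logarithmic method [13] and LSM-trees [15]. The classical deamortization [14] keeps copies under construction, which our space bound does not allow. Merging the range that overlaps the next level least is the ChooseBest policy of Thonangi and Yang [16]. Our search is related to fractional cascading [17], to Chazelle's use of bit strings in place of pointers [18], and to the global sorted view of REMIX [19]. The lower bound for difference is a worst-case form of the familiar tradeoff between utilization and cleaning cost in log-structured storage [20]. Our contribution is to make these ideas work together in an immutable structure, with $O(n/B+B)$ spare words and worst-case parallel bounds for every batch size.

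## 3 Preliminaries

**Parallelism.** We measure work and span in the binary fork-join model. Prefix sums, filtering and merging of sorted arrays take linear work and logarithmic span [21]. In cost bounds, $\log x$ stands for $\log_2(2+x)$. The *rank* of $x$ in a set is the number of its keys smaller than $x$.

**Functional data structures.** A *record* is an array of words that is filled when it is created and never changed. The result of an operation may share records with the operands. The *space* of a set is the total length of the records reachable from its root. Operations may use scratch arrays, and reclaiming memory is not charged.

A key fills one word and can only be copied and compared. A word may instead hold a pointer, an index, or a string of $w\ge1$ bits. Shifts, Boolean operations and population count on such a string take constant time. Taking $w=1$ gives bounds that need no bit-level operations.

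**Weight-balanced trees.** The *weight* of a binary search tree is one more than its number of entries. We require each child to have at least a quarter of its parent's weight. We use the following facts from [2, 3].

- These trees can be purely functional, and each node can store a sum over its subtree.
- Conversion to or from a sorted array takes linear work and logarithmic span.
- For $m\le n$, union and difference of trees with $O(m)$ and $O(n)$ entries take $O(m\log\frac nm)$ work and $O(\log n\log m)$ span.

We also need the standard batched search.

**Lemma 3.1.** *For $m\le n$, a sorted batch of $O(m)$ searches, by key or by prefix sum, in a tree with $O(n)$ entries takes $O(m\log\frac nm)$ work and $O(\log n\log m)$ span.*

*Proof.* At each node, divide the batch by binary search and recurse in parallel on the nonempty parts. The span is immediate.

A root-to-leaf path has $O(1)$ nodes with weight in $[2^j,2^{j+1})$. So there are $O(n/2^j)$ such nodes, and together they receive $O(m)$ queries. Each $j$ with $2^j\le n/m$ costs $O(m)$. By concavity, each larger $j$ costs $O(\frac n{2^j}\log\frac{m2^j}{n})$, and these terms sum to $O(m)$. ∎

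**Blocked arrays and bit strings.** A *$b$-array* of length $\ell$ stores a sequence in blocks of $b$ to $2b$ keys, or in one shorter block if $\ell<b$. Its directory lists the blocks, their starting positions, and the block containing each position that is a multiple of $b$. It occupies $\ell+O(1+\ell/b)$ words and gives access by position in constant time.

Bit strings are packed $w$ bits to a word. With each word we store the number of ones before it, so the ones in any prefix can be counted in constant time. A *slice* is a contiguous part of an array or string.

**Lemma 3.2.** *(a) A sequence of length $\ell$, given as a nonempty list of $q$ slices of $b$-arrays and $e$ single keys, can be made into a $b$-array in $O(q+e+\min(\ell,qb)+\ell/b)$ work.*

*(b) A bit string of length $\ell$, given as $q\ge1$ slices or single bits, can be built in $O(q+\ell/w)$ work.*

*Both take $O(\log(q+\ell))$ span.*

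*Proof.* (a) In each slice, share the blocks that lie wholly inside it, except the first and last of them. Copy all other keys, of which there are at most $8b$ per slice. If any block is shared, each maximal stretch of copied keys borders a shared block. It then contains a whole old block and has at least $b$ keys. If no block is shared, there is only one stretch. Cut each stretch evenly into blocks and build the directory by prefix sums.

(b) Cut the pieces at the word boundaries of their sources and of the result. This gives $O(q+\ell/w)$ fragments. Shift them into place, combine those of each word by a parallel reduction, and compute the counts by prefix sums. ∎

## 4 LaB-Trees

Rounding $B$ up affects only constants, so we assume that $B\ge16$ is a power of two. Let $L=B^2$ and $H=\log_2L$. Let $h$ be the least nonnegative integer with $2^h\ge B/w$.

**Definition 4.1 (Bucket).** A bucket holds $N\le3L$ keys, partitioned into *levels* $X_0,\dots,X_H$. Write
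$$Y_i=X_i\cup\dots\cup X_H,\qquad c_i=\min(N,L)/2^i .$$
The bucket stores the sizes of these sets and satisfies three invariants.

- **(Decay)** $|Y_i|\le c_i$ for every $i\ge1$.
- **(Blocked Levels)** $X_i$ is a sorted $b_i$-array, where $b_i=B/2^{\lfloor i/2\rfloor}$.
- **(Index)** For each $i\ge h$ there is a bit string $V_i$ of length $|Y_i|$. Its $j$-th bit is one exactly when the $j$-th smallest key of $Y_i$ lies in $X_i$.

For all $i\ge0$ we have $|Y_i|\le3c_i$ and $|Y_i|\le N/2^i$. In particular $|X_i|/b_i\le3B/2^{i/2}$. Since also $L/(2^hw)\le B$, we get
$$\sum_{i}\Big(b_i+\frac{|X_i|}{b_i}\Big)=O(B),\qquad \sum_{i\ge h}\Big(1+\frac{|Y_i|}{w}\Big)=O(B).\tag{1}$$

The function $\min(N,L)$ is additive below $L$ and constant above it. This will let us concatenate small buckets and cut large ones without moving keys between levels.

**Definition 4.2 (LaB-tree).** A LaB-tree is a weight-balanced tree whose entries are *loose keys* and *heads*. A head consists of a separator and a bucket. The separators are $-\infty=s_1<s_2<\cdots$, and the $j$-th bucket holds only keys in $[s_j,s_{j+1})$, the last range being unbounded. Entries are ordered by key or separator, with a head first in case of a tie.

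Each key of the set is either loose or in a bucket, and not both. Each node stores the number of heads in its subtree, and the size $n$ of the set is kept with the root. Call a bucket *tiny* if it has fewer than $L/4$ keys. There are two invariants.

- **(Few Buckets)** No two consecutive buckets are tiny.
- **(Few Loose Keys)** At most $n/B+B$ keys are loose.

Pairing consecutive buckets shows that the number $\eta$ of heads satisfies
$$\eta\le 8n/B^2+1.\tag{2}$$

**Theorem 4.3.** *A LaB-tree with $n$ keys occupies $n+O(n/B+B)$ words.*

*Proof.* By (1), a bucket uses $O(B)$ words besides its keys. By (2), this totals $O(n/B+B)$. The tree has $O(n/B+B)$ entries, each of constant size. ∎

Our algorithms use a block only by creating it or reading one of its keys. We may therefore compress the blocks with any code that allows random access.

**Corollary 4.4.** *Suppose words have $w$ bits, keys lie in $\{0,\dots,U-1\}$ with $U\le2^w$, and the $j$-th one of a word can be found in constant time. For $B=\Theta(w)$, a LaB-tree with $n\ge1$ keys can be stored in $n\log_2(U/n)+O(n+w^2)$ bits, with no asymptotic change in work or span.*

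*Proof.* We use the Elias–Fano code [22]. For a block $y_1<\dots<y_\ell$, let $D=y_\ell-y_1+1$. Store $y_1$ and the low $\lfloor\log_2(D/\ell)\rfloor$ bits of each $y_j-y_1$. The remaining high parts are below $2\ell$, so their differences fit in a unary string of $3\ell=O(w)$ bits. The block takes $\ell\log_2(D/\ell)+O(\ell+w)$ bits. It can be built in $O(\ell)$ work and $O(\log\ell)$ span, and any key can be read in constant time.

Let $n_i\le n/2^i$ count the keys at level $i$ over all buckets. Their blocks have disjoint ranges, so by concavity the leading terms sum to at most $n_i\log_2(U/n_i)$. Since $z\log_2(1/z)\le2\sqrt z$ on $(0,1]$,
$$\sum_i n_i\log_2\frac U{n_i}\le n\log_2\frac Un+\sum_i n_i\log_2\frac n{n_i}=n\log_2\frac Un+O(n).$$
There are $O(n/B+B)$ blocks and other words, which add $O(n+w^2)$ bits. ∎

## 5 Algorithms

We first describe operations on one bucket, and then the set operations. We check the invariants as we go and bound the costs in Section 6. All edits to levels and bit strings are made with Lemma 3.2.

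Let $K$ be a sorted batch of $k\ge1$ keys. Its *entry level* $t$ is the largest $i\ge1$ with $c_i\ge4k$, or $0$ if there is none. Since $c_H\le1$, we have
$$t<H,\qquad c_t<8k,\qquad |Y_t|<24k,\qquad t=O(\log(N/k)).\tag{3}$$

**Flatten and build.** To flatten $Y_i$ into a sorted array, merge the levels in turn, from the last nonempty one back to $X_i$. A *fresh* bucket has all its keys in $X_0$. To build from a sorted array of $N$ keys, make one fresh bucket if $N\le3L$. Otherwise make $\lfloor N/L\rfloor$ fresh buckets, with sizes between $L$ and $2L$.

**Search.** This operation finds, for each $x\in K$, whether $x$ is in the bucket and its ranks in $Y_0,\dots,Y_t$. First flatten $Y_t$ and merge it with $K$. It remains to search the levels $i<t$, since the other ranks then follow by addition.

Each level $i<\min(h,t)$ is searched separately by *median recursion*: binary search for the median of the batch, cut the interval of possible ranks at the answer, and recurse on both halves in parallel.

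The levels $h\le i<t$, if there are any, are searched together by the following procedure. Arrays are numbered from 1, with $X_i[0]=-\infty$ and $X_i[|X_i|+1]=+\infty$.

```
locate(x, lo, hi):       // the rank of x in Y_h lies in [lo, hi]
  i = h
  while i < t:
    mid = floor((lo + hi) / 2)
    j = number of ones among the first mid bits of V_i
    if x <= X_i[j]:        hi = mid - 1
    else if x > X_i[j+1]:  lo = mid + 1
    else:
      report rank j in X_i, and whether x = X_i[j+1]
      lo = max(lo - j, 0);  hi = min(hi - j, |Y_{i+1}|)
      i = i + 1
```

The rank of $x$ in $Y_i$ always lies in $[lo,hi]$. Indeed, $X_i[j]$ has position at most $mid$ in $Y_i$, and $X_i[j+1]$ has position at least $mid+1$. This justifies the first two branches. In the third, exactly $j$ keys of $X_i$ are below $x$, so passing to $Y_{i+1}$ lowers the rank by $j$.

The reported ranks and the known rank in $Y_t$ add up to the rank in $Y_h$. We can therefore run median recursion on $Y_h$, with `locate` in place of binary search.

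**Insert.** Suppose $K$ is disjoint from the bucket. If $t=0$, flatten the bucket, merge it with $K$, and build. Otherwise there are three steps.

*Step 1: make room.* Call $i\in\{1,\dots,t\}$ *full* if $|Y_i|>c_i-k$. Since $k\le c_i/4$ and $|Y_{i+1}|\le c_i/2$, a full $i$ satisfies
$$|X_i|>c_i/4\ge k,\qquad |Y_{i-1}|\le6c_i<24|X_i|.$$
The *load* of a run of consecutive keys of $X_i$ is the number of keys of $Y_{i-1}$ between its first and last key, inclusive. We find a run $W_i$ of $k$ keys with load at most $48k$ as follows.

Let $q$ be the largest power of two with $qk\le|X_i|$, and divide the first $qk$ keys of $X_i$ into $q$ groups of $k$. The run of all these groups has load less than $48qk$. Let $p=2^{\lceil H/4\rceil}<2\sqrt B$. Repeatedly cut the current run into $p$ equal parts, or into single groups if it has fewer than $p$, and keep a part of least load. The parts have disjoint ranges, so the load per group never rises. Since $q\le B^2\le p^4$, a single group remains after four rounds. This is $W_i$.

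Set $W_i=\emptyset$ for all other $i$. Choose all the runs in the original bucket, and then move each $W_i$ to level $i-1$ simultaneously. Level $i$ becomes $(X_i\setminus W_i)\cup W_{i+1}$, and $Y_i$ becomes $Y_i\setminus W_i$. Thus each move affects only one of the sets $Y_i$, and afterwards $|Y_i|\le c_i-k$ for $1\le i\le t$. In each $V_i$, delete the bits of $W_i$ and set those of $W_{i+1}$ to one.

*Step 2: add the batch.* Search for $K$ in the resulting bucket, whose entry level is still $t$. Merge $K$ into $X_t$. For $h\le i\le t$, use the ranks in $Y_i$ to insert a bit into $V_i$ for each new key. The bit is one if $i=t$ and zero otherwise. Decay holds by Step 1, because no $c_i$ decreases.

*Step 3: cut if necessary.* Since $k\le c_1/4\le L/8$, there are now at most $3L+L/8$ keys. If there are more than $3L$, then $|X_0|>5L/2$. Cut every level and bit string at the median key of $X_0$. Each part has at least $L$ keys, and hence at most $3L$. Both parts keep $c_i=L/2^i$, so Decay holds.

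**Delete.** Suppose $K$ is contained in the bucket. If $k^2\ge N$, flatten, remove $K$, and build.

Otherwise, rank each key of $K$ in every level by binary search, and remove it from its level and from the bit strings. Then take $\min(k,|Y_1|)$ of the remaining keys of $Y_1$, starting from the highest-numbered levels. Rank them in the same way, sort them by comparing all pairs, and move them to $X_0$, updating the bit strings. Each $Y_i$ with $i\ge1$ either becomes empty or loses at least $k$ keys, while $c_i$ falls by at most $k$. So Decay holds.

**Concatenate.** Consecutive buckets with at most $L$ keys in total are concatenated level by level, together with their bit strings. Both $|Y_i|$ and $c_i$ add, so Decay holds.

Whenever buckets are replaced, the first new bucket takes the first old separator, and any others use their smallest keys. We make a batch of changes to the entries of the tree with one tree difference and one tree union.

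**Drain.** This operation takes an integer $m\ge1$ and a tree with $n'$ keys that satisfies Few Buckets and has $u\le n'/B+B+m$ loose keys. It restores Few Loose Keys. There is nothing to do unless $u>n'/B+B$, and in that case (2) gives $\eta\le8u/B$.

The *density* of a subtree is its number of heads divided by its weight. The whole tree has density at most $8/B\le1/2$. The weights of two children add up to that of their parent, and their head counts add up to at most that of the parent. So some child is no denser than its parent.

Descend to such a child while the weight exceeds $8m+8$. The final subtree has $O(m)$ entries and $O(m/B)$ heads. Its entries are consecutive, so its loose keys fall in the ranges of only
$$O(1+m/B)\ \text{buckets}.\tag{4}$$
Remove these keys from the tree and insert them into their buckets in parallel.

If the final subtree is the whole tree, no loose key remains. Otherwise its weight exceeds $2m+2$ and its density is at most $1/2$, so it had at least $m$ loose keys. In both cases Few Loose Keys holds. An insertion enlarges a bucket or replaces it by buckets that are not tiny, so Few Buckets still holds.

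**Union and intersection.** Let $S$ be the larger operand, with $n$ keys. Flatten the smaller one into an array $A$ of $m$ keys, by flattening its buckets and merging them with its loose keys. All three operations begin with a *lookup* of $A$ in $S$. By Lemma 3.1, determine for each key whether it is loose in $S$ and the number of its bucket. Fetch these buckets by number, and search each for its part of $A$.

For intersection, filter $A$ and build a tree of fresh buckets. For union, add the keys of $A\setminus S$ to $S$ as loose keys, and drain with parameter $m$.

**Difference.** The set $A\setminus S$ is computed like the intersection. For $S\setminus A$, remove the loose keys that were found, and delete the other found keys from their buckets. Call these buckets *touched*.

To restore Few Buckets, fetch the touched buckets and their immediate neighbors. Of any two adjacent tiny buckets, at least one is touched. So every maximal run of two or more tiny buckets has been fetched entirely. Consider such a run with $z$ keys.

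- If $z\le L$, concatenate it. Its neighbors are not tiny.
- If $z>L$, let $g=\lceil4z/(3L)\rceil$, so that $L/2<z/g\le3L/4$. Cut the run at the first bucket boundary at or after each position $jz/g$, for $1\le j<g$. Each cut is displaced by less than $L/4$, so every group has between $L/4$ and $L$ keys. Concatenate each group.

Finally, drain with parameter $m$. This is permitted because the size fell by at most $m$ and no loose key was added.

The checks made above prove the following.

**Theorem 5.1.** *Union, intersection and difference return valid LaB-trees for the correct sets and leave their operands unchanged.*

## 6 Theoretical Guarantees

Let
$$\lambda(z)=\log z\cdot\log\min(z,B/w).$$
We begin with the bucket operations.

**Lemma 6.1.** *On a bucket with $N$ keys and a batch of $k\ge1$ keys:*

1. *search takes $O(k\lambda(N/k))$ work;*
2. *insert takes $O(k\lambda(N/k)+B)$ work;*
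3. *delete takes $O(\min(N,kB)+B)$ work.*

*Each has span $O(\log k\,\log(B+k))$. Concatenating $q$ buckets takes $O(qB)$ work and $O(\log(qB))$ span.*

*Proof.* Since $|Y_j|\le3c_j$, flattening $Y_i$ involves $O(\log c_i)$ merges. It takes $O(1+c_i)$ work and $O(\log^2c_i)$ span. Building from $N$ keys takes $O(N+\log B)$ work and $O(\log(N+B))$ span.

*Search.* By (3), handling $Y_t$ takes $O(k)$ work and $O(\log^2k)$ span.

Each iteration of `locate` takes constant time. It either halves the number of candidate ranks, or advances one level without increasing that number. So a call on an interval of length $\ell$ takes $O(t+\log\ell)$ time.

At depth $j$ of a median recursion there are at most $2^j$ intervals, of total length at most $N$. By concavity, the logarithms of all interval lengths sum to
$$O\Big(\sum_{j\le\log_2k}2^j\log(N/2^j)\Big)=O(k\log(N/k)).$$
There are at most $1+\min(h,t)=O(\log\min(N/k,B/w))$ recursions. The remaining work is $O(kt)$, which (3) bounds by $O(k\log(N/k))$. The recursions run in parallel, and each has $O(\log k)$ rounds of span $O(\log B)$.

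*Insert.* If $t=0$, then $N<24k$ and the bounds are immediate. Suppose $t\ge1$.

A load is computed by two binary searches in each level, in $O(\log^2B)$ work and $O(\log B)$ span. Each full level computes $O(\sqrt B)$ loads in four rounds. Choosing all the runs $W_i$ therefore takes $O(\sqrt B\log^3B)=O(B)$ work and $O(\log B)$ span.

At most $48k$ keys of $X_i$ lie in the range of $W_{i+1}$. Merge those that are not in $W_i$ with $W_{i+1}$. The new level then consists of $O(k)$ single keys and $O(1)$ slices of $X_i$. By Lemma 3.2 it costs $O(k+b_i+|X_i|/b_i)$.

For the bit strings we need the positions of the keys of $W_i$ in $V_i$ and $V_{i-1}$, where these strings are stored. The range of $W_i$ covers an interval of at most $48k$ positions in each, and the ends of the intervals are found as for a load. In the interval of $V_i$, the ones are exactly the keys of $W_i$. In the interval of $V_{i-1}$, the zeros correspond in order to the bits of the interval of $V_i$. Prefix sums over the two intervals thus give all positions in $O(k)$ work.

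Each new $V_i$ consists of $O(k)$ pieces and costs $O(k+|Y_i|/w)$. Summing over $i\le t$ and using (1), Step 1 takes $O(kt+B)$ work. The levels are handled in parallel, in $O(\log B)$ span.

Step 2 performs one search, rebuilds a level of $O(k)$ keys, and assembles at most $t+1$ bit strings from $O(k)$ pieces each. Step 3 performs one binary search per level and takes $O(1)$ slices of each array and string. The sums in (1) remain $O(B)$ for the slightly overfull bucket, so the claimed bounds follow.

*Delete.* If $k^2\ge N$, the work is $O(N+\log B)$, and $N\le k\sqrt N\le2kB$. The span is $O(\log^2k+\log B)$.

If $k^2<N$, the binary searches and sorting cost $O(k\log^2B+k^2)$. Here $k^2\le\min(N,2kB)$. The term $k\log^2B$ is $O(kB)$, and it is also at most $k^2+\log^4B=O(N+B)$. Each level and string is assembled at most twice from $O(k)$ pieces. By Lemma 3.2 and (1), this costs
$$O\Big(k\log B+\sum_i\min(|X_i|,kb_i)+B\Big)=O(\min(N,kB)+B).$$
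The span is $O(\log B)$.

*Concatenate.* Each level and string consists of $q$ slices. Apply Lemma 3.2 and (1). ∎

We now state the main result.

**Theorem 6.2.** *Consider LaB-trees of sizes $1\le m\le n$ with $n\ge B$, in the model of Section 3. Let $r=\min(B,n/m)$ and*
$$Q=m\log\frac nm+m\log r\cdot\log\min\Big(r,\frac Bw\Big).$$
*In the worst case, union takes $O(Q+B)$ work, intersection takes $O(Q)$ work, and difference takes $O(m\log\frac nm+\min(n,mB))$ work. All three have span $O(\log n\log m)$. If $B=O(w)$, then $Q=O(m\log\frac nm)$.*

None of these bounds exceeds the PaC-tree bound, because $\lambda(r)=O(r)$ and $B\le\min(n,mB)$. The proof needs two more lemmas.

**Lemma 6.3.** *Suppose buckets of sizes $N_j$ receive batches of sizes $k_j\ge1$, with $\sum k_j=O(m)$ and $\sum N_j=O(n)$. Then $\sum_jk_j\lambda(N_j/k_j)=O(m\lambda(r))$.*

*Proof.* The function $\lambda$ is nondecreasing. For $s\ge1$ it satisfies $\lambda(sz)\le(1+\log_2s)^2\lambda(z)=O(s\lambda(z))$. Hence
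$$k_j\lambda(N_j/k_j)=O\Big(\lambda(n/m)\Big(k_j+\frac mnN_j\Big)\Big),$$
and the sum is $O(m\lambda(n/m))$. Also $\lambda(N_j/k_j)\le\lambda(3B^2)=O(\lambda(B))$, so the sum is $O(m\lambda(B))$. ∎

**Lemma 6.4.** *Draining a tree of $O(n)$ keys with parameter $m$ takes $O(Q+B)$ work and $O(\log n\log m)$ span.*

*Proof.* The descent takes $O(\log n)$ time. Finding the buckets of the $O(m)$ chosen keys and replacing $O(m)$ entries of the tree take $O(m\log\frac nm)$ work. By Lemma 6.1, Lemma 6.3 and (4), the insertions take
$$O\big(m\lambda(r)+B(1+m/B)\big)=O(Q+B)$$
work. There are constantly many phases, and each has span $O(\log n\log m)$ because $B=O(n)$. ∎

*Proof of Theorem 6.2.* Flattening the smaller operand takes $O(m)$ work and $O(\log^2m)$ span. By Lemmas 3.1, 6.1 and 6.3, the lookup takes $O(Q)$ work. Building a tree from a subset of $A$ takes $O(m+\log B)=O(Q)$ work. This proves the bound for intersection and for $A\setminus S$.

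Union adds one tree union and one drain, so it takes $O(Q+B)$ work by Lemma 6.4.

For $S\setminus A$, at most $\min(3m,\eta)$ buckets are touched or adjacent to a touched bucket. By (2) and $n\ge B$, spending $O(B)$ on each of them costs $O(\min(n,mB))$. This covers the concatenations and the additive terms of the deletions. The rest of the deletion work is
$$O\Big(\sum_j\min(N_j,k_jB)\Big)=O(\min(n,mB)).$$
The runs and their cuts are found by prefix sums in $O(m)$ work. The lookup, the tree operations and the drain take $O(Q+B)=O(m\log\frac nm+\min(n,mB))$ work.

Each operation has constantly many phases, each of span $O(\log n\log m)$. Finally, if $B=O(w)$, then $\log\min(r,B/w)=O(1)$ and $\log r\le\log\frac nm$. ∎

## 7 Tradeoff between Space and Work

We now show that the term $B$ for union and the term $\min(n,mB)$ for difference are forced by the space bound.

We consider any deterministic structure made of immutable records, in which keys and pointers are *opaque*. Each fills a word. A key is obtained only by copying it from the input, and is inspected only by comparisons. A pointer is obtained only by creating a record or by reading it from the input. Creating a record costs at least its length, and every key of a set must occur in a reachable record. We also require operations to report the size of their result. Unencoded PaC-trees and LaB-trees both fit this model. The compressed variant of Corollary 4.4 does not.

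**Theorem 7.1.** *Fix $c\ge1$. Suppose such a structure stores every set $E$ in at most $|E|+c(|E|/B+B)$ words. Let $n\ge B^2$ and $1\le m\le n$. When one operand has size $m$ and the other has size between $n/2$ and $n$, the worst-case work is*

- *$\Omega(m\log\frac nm)$ for intersection,*
- *$\Omega(m\log\frac nm+B)$ for union, and*
- *$\Omega(m\log\frac nm+\min(n,mB))$ for difference.*

*The constants depend only on $c$.*

*Proof.* The common term is the classical comparison bound. Take disjoint sets of real keys, of sizes $m$ and $n$. Suppose two different interleavings gave the same comparison outcomes. Then so would every input on the segment between them, including one on which two keys coincide. The reported size would be wrong on that input. So $\log_2\binom{n+m}m=\Omega(m\log\frac nm)$ comparisons are needed.

This proves all three bounds if $B<200c$ or $m>n/8$, so assume otherwise. Put $R=3cn/B\le n/64$. In the representation of a set of at most $n$ keys, choose for each key one word holding it, called its *home*. At most $2cn/B$ words are not homes. Every record except the root needs a pointer to it, so there are at most $R$ records.

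*Union.* Start with $\lceil n/2\rceil$ keys. Unite them successively with $\lfloor n/(2m)\rfloor$ disjoint sets of $m$ new keys, each built from its own keys only. The final set has at most $n$ keys, of which at least $n/4$ are new. So one of its records holds at least $n/(4R)=B/(12c)$ distinct new keys.

If $m<B/(12c)$, this record belongs to none of the original inputs. A single union created it, using $\Omega(B)$ work. If $m\ge B/(12c)$, the comparison bound is already $\Omega(B)$.

*Difference.* Start with $n$ keys, and call the records of their representation *old*. Let $d$ be the least multiple of $m$ with $d\ge8R$, so that $d\le n/4$. List the keys so that those with homes in the same record are consecutive. Let $D$ consist of the keys at positions $\lceil jn/d\rceil$, for $1\le j\le d$. A record with $z$ homes then holds at least $zd/n-1$ homes of keys in $D$.

Subtract $D$ in $d/m$ batches of size $m$, each built from its own keys only. Suppose the old records that remain reachable contain $Z$ of the original homes. A word holding a deleted key cannot be a home in the final set. So $Zd/n-R\le R$, which gives $Z\le n/4$.

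These records therefore contain at most $Z+R\le n/2$ distinct keys. At least $3n/4$ keys remain, and none occurs in a subtracted set. Hence at least $n/4$ keys lie in records created by the differences. The number of differences is at most $1+8R/m=O(1+n/(mB))$, so their average work is $\Omega(\min(n,mB))$. ∎

The last argument bounds an average, so amortization would not remove the block term for difference.

## 8 Conclusion

LaB-trees keep the space and span bounds of unencoded PaC-trees for the three set operations, and they remain deterministic and purely functional. For $n\ge B$, they reduce the extra work of union from $\min(n,mB)$ to $O(m\log^2\min(B,n/m)+B)$. When $B=O(w)$ and population count takes constant time, the extra work is $O(B)$. In that case, for $n\ge B^2$, all three work bounds are optimal in the model of Section 7.

We leave open whether the second term of $Q$ is needed when $B$ is much larger than $w$. We also do not know whether the same worst-case bounds can be combined with fast split and join, since the loose keys may all lie on one side of a split.

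## References

1. L. Dhulipala, G. E. Blelloch, Y. Gu, Y. Sun. PaC-trees: Supporting parallel and compressed purely-functional collections. PLDI 2022. arXiv:2204.06077.
2. G. E. Blelloch, D. Ferizovic, Y. Sun. Just join for parallel ordered sets. SPAA 2016.
3. Y. Sun, D. Ferizovic, G. E. Blelloch. PAM: Parallel augmented maps. PPoPP 2018.
4. G. E. Blelloch, J. T. Fineman, Y. Gu, Y. Sun. Optimal parallel algorithms in the binary-forking model. SPAA 2020.
5. Q. De Man, L. Dhulipala. Fast and theoretically-efficient batch-parallel link-cut trees, Euler tour trees, and treaps. arXiv:2609.14746, 2026.
6. L. Dhulipala, G. E. Blelloch, J. Shun. Low-latency graph streaming using compressed purely-functional trees. PLDI 2019.
7. M. Goodrich, Y. Gu, R. Kitagawa, Y. Sun. Parallel joinable B-trees in the fork-join I/O model. arXiv:2510.20053, 2025.
8. Z. Men, Y. Gu, Y. Sun, H. Xu. PaB-tree: Parallel B+-tree with batch updates. arXiv:2611.09172, 2026.
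9. D. K. Blandford, G. E. Blelloch. Compact representations of ordered sets. SODA 2004.
10. G. E. Blelloch, Y. Hu, W. Kuszmaul, J. Liang, R. Zhou. Optimal time-space tradeoff for dynamic difference-encoded dictionaries. arXiv:2608.06077, 2026.
11. W. Kuszmaul, J. Liang, R. Zhou. Succinct dynamic rank/select: Bypassing the tree-structure bottleneck. arXiv:2510.19175, 2025.
12. G. E. Pibiri, R. Venturini. Succinct dynamic ordered sets with random access. arXiv:2003.11835, 2020.
13. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms, 1980.
14. M. H. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. Inf. Process. Lett., 1981.
15. P. O'Neil, E. Cheng, D. Gawlick, E. O'Neil. The log-structured merge-tree. Acta Informatica, 1996.
16. R. Thonangi, J. Yang. On log-structured merge for solid-state drives. ICDE 2017.
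17. B. Chazelle, L. J. Guibas. Fractional cascading I: A data structuring technique. Algorithmica, 1986.
18. B. Chazelle. A functional approach to data structures and its use in multidimensional searching. SIAM J. Comput., 1988.
19. W. Zhong, C. Chen, X. Wu, S. Jiang. REMIX: Efficient range query for LSM-trees. FAST 2021.
20. M. Rosenblum, J. K. Ousterhout. The design and implementation of a log-structured file system. ACM Trans. Comput. Syst., 1992.
21. G. E. Blelloch, P. B. Gibbons, H. V. Simhadri. Low depth cache-oblivious algorithms. SPAA 2010.
22. P. Elias. Efficient storage and retrieval by content and address of static files. J. ACM, 1974.
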